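\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Polynomial-time construction of de Rham compatible\\ neural networks competing with all simplicial meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lowest order finite element (FE) functions on a given simplicial mesh with $N$ elements are neural networks (NNs) of size about $N$, whatever the shapes of the elements. We show that a network competing with the \emph{best} of all these meshes can be found without finding that mesh.

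Fix a Lipschitz polytope in $\R^d$ with rational vertices, a space of the de Rham complex with homogeneous essential boundary conditions, a polynomial degree, and $\eta>0$. The input is a FE function whose number of elements, numerators and denominators are bounded by $B$, and an integer $N\le B$. In time polynomial in $B$, a randomized algorithm returns an exactly conforming NN with $O(N\log^C B)$ weights of $O(\log B)$ bits. It uses ReLU activations and, except in $H^1_0$, a bounded number of binary step units.

Let $e_N$ be the least graph norm error of possibly discontinuous piecewise polynomials over all partitions into at most $N$ simplices. For $H^1_0$ and $L^2$ in any dimension, and for the whole complex if $d=2$, the root mean square error of the NN is at most $(1+\eta)e_N+1/B$. For the remaining spaces, among them $H_0(\operatorname{curl})$ and $H_0(\operatorname{div})$ in $\R^3$, it is at most $e_N+\eta\max_{n\le N}\sqrt{(n+1)/(N+1)}\,e_n+1/B$. This preserves every convergence rate up to $1/2$.
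\end{abstract}

\tableofcontents

\section{Introduction}

One argument for using deep neural networks to solve partial differential equations is that they contain many classical discretizations at once. Longo, Opschoor, Disch, Schwab and Zech \cite{LODSZ} made this precise for the de Rham complex. They emulated its lowest order FE spaces exactly, at a cost essentially linear in the number of elements, with \emph{no geometric restriction} on the regular simplicial mesh. Networks of a given size are therefore as expressive as all meshes of comparable size taken together. This includes the stretched meshes needed for edge singularities, layers and interfaces.

To profit from such an emulation, one has to know the right mesh. The question of how to choose near-optimal parameters is raised in this context in \cite[Section 3.3.4]{DHP}. We answer it in the sense of polynomial-time computability, for the spaces and rates specified in Section~\ref{sec:contr}. The networks we find do not emulate a mesh with $N$ elements, and this freedom permits a convex relaxation of the search.

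\subsection{Previous work}

Exact NN emulation of FE spaces is studied in \cite{HLXZ,LODSZ} and, for higher order and optimal depth, in \cite{HeXu,HJX,HuXu}. These constructions start from a given partition. Mesh-free compatible network classes are proposed in \cite{HWX,Zhang}. In \cite{OPS}, networks are grown along an adaptive mesh refinement.

The optimality theory of adaptive FE methods \cite{BDD,Stevenson,DKS,DS} compares the computed mesh with the meshes generated by one refinement rule, all of which are shape regular. For arbitrary anisotropic triangulations, sharp asymptotic results are available for smooth functions \cite{CSX,Mirebeau}. The optimal mesh problem for a general function and a given $N$ is discussed in the introduction of \cite{Mirebeau}.

The closest algorithmic result known to us is due to Agarwal and Suri \cite{AS}. They fit a piecewise linear function of \emph{two} variables to finitely many values in the \emph{maximum norm}. They prove that minimizing the number of pieces is NP-hard, and approximate it within a logarithmic factor by dynamic programming. That method relies on planarity and does not control derivatives. Derivatives bring a further difficulty: the equivalence of conforming and nonconforming approximation of gradients \cite{Veeser} has constants which depend on shape regularity. We are not aware of an earlier polynomial-time method, producing either meshes or networks, which for general inputs competes at nearly linear size with all simplicial meshes in an energy norm.

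\subsection{Contributions}\label{sec:contr}

We fix a rational Lipschitz polytope, a space $V$ of the de Rham complex with homogeneous essential boundary conditions, a polynomial degree, and $\eta>0$. The input is a FE function $u$ of height $B$ (Definition~\ref{def:height}), for instance a Galerkin solution on a very fine uniform mesh.

Theorem~\ref{thm:main} gives a randomized algorithm with running time $B^C$. For $N\le B$ it returns a conforming NN of size $O(N\log^CB)$ whose root mean square error in $V$ is at most
\begin{align*}
(1+\eta)\,e_N(u)+1/B&\qquad\text{if $V=H^1_0$, $V=L^2$, or $d=2$},\\
e_N(u)+\eta\,e_N^*(u)+1/B&\qquad\text{in all cases}.
\end{align*}
Here $e_N(u)$ is the best error over all partitions into at most $N$ simplices, and $e^*_N(u)$ is the majorant defined in \eqref{eq:en}. The majorant has the same algebraic rate as $e_N(u)$ if that rate is at most $1/2$. This range contains the rate $1/d$ of the lowest order elements considered in \cite{LODSZ}. No smoothness of $u$ is assumed. Corollary~\ref{cor:pde} transfers the result to boundary value problems for which some discretization converges at an algebraic rate, however slow.

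The proof has three parts.
\begin{enumerate}
\item A linear program finds an optimal \emph{fractional} partition. Sampling it gives a short list of overlapping simplices, with essentially no loss of accuracy.
\item A randomly shifted multilevel homotopy turns this discontinuous approximation into a conforming one. Its constants do not depend on the shapes of the simplices.
\item A bounded number of sampled multilevel iterations reduces the loss to the stated $\eta$-term.
\end{enumerate}
The outcome is a FE function on a very fine uniform mesh, any one coefficient of which can be computed in about $N$ operations. Such a function is a NN of size about $N$.

Several tools are borrowed. The sampling rule is that of Kleinberg and Tardos \cite{KT}. Averaging canonical interpolants over shifts is the idea behind the commuting operators of \cite{Schoeberl,CW}. Multilevel splittings of the kind in Proposition~\ref{prop:stab}(iv) are known from \cite{BPX,Hiptmair,AFW00}; we prove the version that we need. We also use multilevel Monte Carlo \cite{Heinrich,Giles}, and grid colouring with digit extraction in the manner of Yarotsky \cite{Yarotsky}.

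\subsection{Layout}

Section~\ref{sec:notation} introduces the spaces and the benchmark. Section~\ref{sec:nn} converts Boolean circuits for FE coefficients into networks. Section~\ref{sec:lists} constructs the nonconforming approximation, and Section~\ref{sec:lift} the multilevel lifting. The main result is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:concl} discusses its scope and the remaining questions. Technical proofs are collected in the appendix.

\subsection{Notation and Finite Element spaces}\label{sec:notation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded polytopal domain which is locally the region below a Lipschitz graph. It is given by a regular simplicial partition $\T_0$ with rational vertices. Fix $k\in\{0,\dots,d\}$, a degree $p\ge1$, and $\eta\in(0,1)$.

Constants $C$, including exponents, depend only on $\T_0,k,p,\eta$. Those in Proposition~\ref{prop:list} and Section~\ref{sec:lift} do not depend on $\eta$. Throughout, $B\ge2$ is an integer, and
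\[
\ell:=\lceil\log_2B\rceil,\qquad \delta:=1/(4B).
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R^d)$. For a random function $Z$ we put $\rms Z:=(\E\|Z\|^2)^{1/2}$, and similarly for other norms.

\subsubsection{De Rham complex}

Let $V$ be the space of square integrable $k$-forms $u$ on $\R^d$ which vanish outside $\Omega$ and have a square integrable exterior derivative $\dd u$. Put
\[
Du:=(u,\dd u),\qquad \|u\|_V:=\|Du\|.
\]
For $d=3$ and $k=0,1,2,3$, these are $H^1_0(\Omega)$, $H_0(\operatorname{curl},\Omega)$, $H_0(\operatorname{div},\Omega)$ and $L^2(\Omega)$. A \emph{field} is a pair $g=(g_1,g_2)$ of a $k$-form and a $(k+1)$-form, with no relation imposed between them.

\begin{definition}\label{def:height}
A \emph{FE form} is an element of $V$ which is piecewise polynomial of degree at most $p$ on a regular simplicial partition of $\Omega$. It has \emph{height} $B$ if the partition has at most $B$ elements, and all vertex coordinates and monomial coefficients are fractions with numerator and denominator at most $B$ in modulus.
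\end{definition}

A FE form and its exterior derivative have single-valued traces on all subsimplices, and these traces vanish on $\partial\Omega$. They can therefore be integrated over arbitrary oriented affine simplices $[x_0,\dots,x_r]\subset\R^d$ of the appropriate dimension, and Stokes' formula holds \cite{Whitney}. The integral is zero if the simplex is degenerate or does not meet $\Omega$.

\subsubsection{Best approximation over all meshes}

Let $\Sigma_n$ consist of the zero field and of all fields which vanish outside $\Omega$ and are piecewise polynomial of degree at most $p$ on some partition of $\Omega$ into at most $n$ simplices. Hanging nodes, real vertices and arbitrary shapes are allowed. For $u\in V$ define
\begin{equation}\label{eq:en}
e_n(u):=\inf_{q\in\Sigma_n}\|Du-q\|,\qquad
e_N^*(u):=\max_{0\le n\le N}\sqrt{\tfrac{n+1}{N+1}}\;e_n(u).
\end{equation}
Taking $q=Dw$ shows that $e_n(u)\le\|u-w\|_V$ for every FE form $w$ on every mesh with at most $n$ elements.

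\subsubsection{Uniform meshes and Whitney forms}

Let $\lambda_1,\dots,\lambda_{n_0}$ be the hat functions of $\T_0$, and let $\xi_i:=\lambda_i+\dots+\lambda_{n_0}$. The injective map $\xi:\overline\Omega\to\R^{n_0}$ sends each element affinely onto a face of $\{1=y_1\ge\dots\ge y_{n_0}\ge0\}$. The hyperplanes $y_i\in\Z$ and $y_i-y_{i'}\in\Z$ cut $\R^{n_0}$ into the Kuhn triangulation. Let $\T_j$ be its preimage under $2^j\xi$, and let $h_j:=2^{-j}$.

The partitions $\T_j$ are regular and nested. Their elements are translates of $h_j$ times finitely many simplices. A vertex $z$ has the \emph{code} $2^j\xi(z)\in\Z^{n_0}$ and the hat function $\theta_{j,z}$. A simplex is coded by the codes of its vertices.

Order the vertices lexicographically. Let $\Delta_j^r$ be the set of $r$-simplices $f=[z_0,\dots,z_r]$ of $\T_j$, with increasing vertices, which are not contained in $\partial\Omega$. Their Whitney forms $W_f$ satisfy $|W_f|+h_j|\dd W_f|\le Ch_j^{-r}$. The spaces
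\[
V_j:=\operatorname{span}\{W_f:f\in\Delta_j^k\}\subset V
\]
are the lowest order FE spaces. They are nested, and the coefficient of $W_f$ in $v\in V_j$ is $\int_fv$.

For an alternating cochain $c$ put $Wc:=\sum_fc(f)W_f$. Then $\dd Wc=W(c\circ\partial)$. If $x_0,\dots,x_r$ lie in one closed element, then $\int_{[x_0,\dots,x_r]}W_f=\det(\theta_{j,z_a}(x_b))_{a,b}$. Expanding the determinant gives
\begin{equation}\label{eq:whitney}
\int_{[x_0,\dots,x_r]}Wc=\sum_{z_0,\dots,z_r}\theta_{j,z_0}(x_0)\cdots\theta_{j,z_r}(x_r)\,c(z_0,\dots,z_r).
\end{equation}

\section{Neural networks}\label{sec:nn}

We use the feedforward networks of \cite[Section 2]{LODSZ}. A NN $\Phi$ alternates affine maps with componentwise activations, without skip connections. The activations are the ReLU $\rho(t)=\max\{0,t\}$ and the binary step unit (BiSU) $\sigma=\mathbf 1_{(0,\infty)}$. The realization of $\Phi$ on $\Omega$, extended by zero, is $\mathrm R(\Phi)$. The depth $L(\Phi)$ is the number of layers. The size $M(\Phi)$ is the number of nonzero weights and biases.

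A \emph{circuit} is a Boolean circuit with gates of fan-in at most two. Any polynomial-time operation on $C\ell$ bits has a circuit of size $C\ell^C$. This covers arithmetic, and also point location and neighbour search in $\T_j$ for $j\le C\ell$.

\begin{proposition}\label{prop:net}
Let $J,b\le C\ell$, and let $v\in V_J$ have coefficients in $2^{-b}\Z\cap[-2^b,2^b]$. Suppose that a circuit of size $S\ge1$ and depth $C\ell^C$ maps the code of each $f\in\Delta_J^k$ to $\int_fv$. Then one can construct in polynomial time a NN $\Phi$ with rational weights of $C\ell$ bits such that
\[
\mathrm R(\Phi)=v\ \text{ a.e.},\qquad L(\Phi)\le C\ell^C,\qquad M(\Phi)\le CS\ell^C.
\]
It has at most $C$ BiSU neurons. If $k=0$, it has none and equality holds everywhere.
\end{proposition}

The proof is in Appendix~\ref{app:net}. The dimension of $V_J$ enters the size bound only through its logarithm.

\section{Nonconforming approximation by lists of simplices}\label{sec:lists}

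\begin{definition}
A \emph{list} of length $m$ is a sequence $(T_1,P_1),\dots,(T_m,P_m)$ of open simplices $T_i\subset\Omega$ and polynomial fields $P_i$ of degree at most $p$. It defines the field $q$ with $q(x)=P_i(x)$ for the smallest $i$ such that $x\in T_i$, and $q(x)=0$ if there is no such $i$.
\end{definition}

\subsection{Fractional partitions}

\begin{proposition}\label{prop:list}
Let $u$ be a FE form of height $B$, and let $0\le n\le B$. In time $B^C$ one can draw a random list $q$ of length at most $Cn\ell$ such that
\begin{equation}\label{eq:list}
\rms{Du-q}^2\le e_n(u)^2+\delta^2.
\end{equation}
The vertices have rational coordinates of $C\ell$ bits, and the coefficients of the $P_i$ are at most $B^C$ in modulus. If $d=2$, the simplices can be chosen pairwise disjoint.
\end{proposition}

\begin{proof}
For $n=0$ take the empty list. Otherwise let $g:=Du$, so that $|g|\le CB$. Let $\Pi_Tg$ be the $L^2(T)$-projection of $g$ onto polynomial fields of degree at most $p$. By affine invariance, $|\Pi_Tg|\le CB$ on $T$.

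\textbf{Step 1.} Let $\gamma$ be a small power of two. Let $\mathcal C$ be the set of $d$-simplices in $\Omega$ with vertices in $\gamma\Z^d$. We claim that, for a fixed integer $C_0$, every simplex $T\subset\Omega$ either has $|T|\le C_0\gamma$ or contains some $T'\in\mathcal C$ with $|T\setminus T'|\le C_0\gamma$.

Indeed, $T$ has surface area at most $C$. So the points of $T$ within distance $\sqrt d\gamma$ of $\partial T$ have volume at most $C\gamma$. The remaining points, if there are any, form a simplex. Moving its vertices to the nearest grid points keeps it inside $T$. This changes its volume by at most $C\gamma$, because determinants are Lipschitz on bounded sets. The claim follows.

\textbf{Step 2.} For weights $w_T\ge0$, $T\in\mathcal C$, put $a:=\sum_Tw_T\mathbf 1_T$. Consider the linear program
\begin{equation}\label{eq:lp}
\begin{gathered}
\text{minimize }\sum_Tw_T\|g-\Pi_Tg\|_{L^2(T)}^2\\
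\text{subject to}\quad\sum_Tw_T\le n,\qquad a\le1\text{ a.e.},\qquad\int_\Omega(1-a)\le C_0n\gamma.
\end{gathered}
\end{equation}
The condition $a\le1$ is one constraint for each cell of the arrangement of facet hyperplanes of $\mathcal C$. All data are rational. They are found by integrating polynomials over intersections of two simplices, which also decides whether $T\subset\Omega$. Since $d$ is fixed, \eqref{eq:lp} can be set up and solved in time polynomial in $B/\gamma$.

By Step 1, every partition into at most $n$ simplices yields a feasible point with weights in $\{0,1\}$. Its value is at most the squared best error on that partition. Moreover, every feasible point has value at most $\|g\|^2$. Hence the minimum is at most $e_n(u)^2$. If the program is infeasible, then $\Sigma_n=\{0\}$, and we return the empty list.

\textbf{Step 3.} Make $m$ independent draws. Each gives $(T,\Pi_Tg)$ with probability $w_T/n$, and gives nothing with the remaining probability. List the outcomes in the order drawn.

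Fix $x$ with $0<a(x)\le1$. The first simplex containing $x$ is $T$ with probability at most $w_T\mathbf 1_T(x)/a(x)$. By convexity of the exponential, the probability that there is none is at most
\[
e^{-a(x)m/n}\le1-a(x)+e^{-m/n}.
\]
Put $F:=\sum_Tw_T\mathbf 1_T|g-\Pi_Tg|^2$. Since $F/a\le CB^2$, we have $F/a\le F+CB^2(1-a)$. Thus
\[
\E|g(x)-q(x)|^2\le F(x)+CB^2\bigl(1-a(x)+e^{-m/n}\bigr).
\]
This also holds where $a(x)=0$. Integration over $\Omega$ gives
\[
\rms{g-q}^2\le e_n(u)^2+CB^2(n\gamma+e^{-m/n}).
\]
Suitable choices $\gamma\ge B^{-C}$ and $m\le Cn\ell$ yield \eqref{eq:list}. Each $T\in\mathcal C$ contains a ball of radius $B^{-C}$, which bounds the coefficients of $\Pi_Tg$.

The statement for $d=2$ is proved in Appendix~\ref{app:lists}.
\end{proof}

\subsection{Evaluation and integration of lists}

A list of length $m$ may cut $\Omega$ into about $m^d$ regions. On a line, however, it has at most $2m$ breakpoints.

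\begin{lemma}\label{lem:int}
Let $q$ be a list of length $1\le m\le B^C$ whose data have $C\ell$ bits. For arguments of $C\ell$ bits, circuits of size $Cm\ell^C$ and depth $C\ell^C$ compute the following to $C\ell$ binary places:
\begin{enumerate}
\item[(i)] the value of $q$ at a point;
\item[(ii)] the integral of a one-form component of $q$ over an oriented segment;
\item[(iii)] if $d=2$ and the simplices are disjoint, the integral of a two-form component of $q$ over an oriented triangle.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), test all simplices in parallel and select the first hit with a binary tree. For (iii), intersect the triangle with each $T_i$, integrate, round and add.

For (ii), parametrize the segment by $[0,1]$. Describe the restriction of a sublist by a sorted sequence of breakpoints. Each carries a label, a polynomial or ``none'', which is valid up to the next breakpoint. A single simplex needs two breakpoints, which coincide if it misses the segment.

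To join two consecutive sublists, sort their breakpoints stably. Attach to each breakpoint the most recent label from each of the two sublists, by two prefix computations. Keep the label of the first sublist unless it is ``none'', and keep that of the second otherwise. Sorting \cite{Batcher} and prefix computation \cite{LF} have circuits of polylogarithmic depth and of linear size up to polylogarithmic factors. After $\lceil\log_2m\rceil$ rounds we have the description of $q$. Now integrate over each interval, round and add.
\end{proof}

\section{Multilevel lifting into the discrete de Rham complex}\label{sec:lift}

We construct a linear map from arbitrary fields to $V_J$ which almost reproduces $u$ from $Du$. Each coefficient of its output involves only $O(J)$ integrals of the field.

\subsection{Shifted interpolation}

We use a standard property of Lipschitz domains, recalled with proof in Appendix~\ref{app:lift}. There are a polynomial vector field $X$ with rational coefficients and numbers $c_0,s_0>0$ such that
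\begin{equation}\label{eq:cone}
(z+\Gamma(z))\cap\Omega=\emptyset\quad\text{for }z\in\partial\Omega,\qquad
\Gamma(z):=\{s(X(z)+\omega):0\le s\le s_0,\ |\omega|\le c_0\}.
\end{equation}
The sets $\Gamma(z)$ are convex and contain $0$.

Let $A$ and $j_0$ be large fixed integers, and let $J>j_0$. For $U\in[-1,1]^d$ and a vertex $z$ of $\T_j$ put
\[
y_j(z):=\begin{cases}z+h_jU,&z\in\Omega,\\ z+h_j(U+AX(z)),&z\in\partial\Omega.\end{cases}
\]
For $f=[z_0,\dots,z_r]$ write $y_j(f):=[y_j(z_0),\dots,y_j(z_r)]$.

Give each vertex $z$ of $\T_j$ an independent random parent $\hat z$, equal to the vertex $z'$ of $\T_{j-1}$ with probability $\theta_{j-1,z'}(z)$. The expectation over parents is denoted by $\hat\E$. It will always be a sum of boundedly many terms and is evaluated exactly. Note that $\hat\E\hat z=z$, and that parents of boundary vertices lie on the boundary.

With $y'(z):=y_{j-1}(\hat z)$, define the prism chain
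\[
\mathsf P_jf:=\sum_{i=0}^r(-1)^i\,[y'(z_0),\dots,y'(z_i),y_j(z_i),\dots,y_j(z_r)].
\]
It satisfies the usual homotopy identity
\begin{equation}\label{eq:prism}
y_j(f)-y'(f)=\partial\mathsf P_jf+\mathsf P_j\partial f.
\end{equation}
For an $r$-form $w$ set
\[
\pi_j^Uw:=\sum_{f\in\Delta_j^r}\Bigl(\int_{y_j(f)}w\Bigr)W_f,\qquad
H_j^Uw:=\sum_{f\in\Delta_j^{r-1}}\Bigl(\hat\E\int_{\mathsf P_jf}w\Bigr)W_f,
\]
with $H_j^U=0$ on $0$-forms. The \emph{lifting} of a field $g=(g_1,g_2)$ is
\begin{equation}\label{eq:lift}
\LL^Ug:=\pi_{j_0}^Ug_1+\sum_{j=j_0+1}^J\bigl(\dd H_j^Ug_1+H_j^Ug_2\bigr)\in V_J.
\end{equation}
For square integrable $g$ it is defined for almost every $U$, by Fubini's theorem.

\begin{proposition}\label{prop:repr}
The constants $A$ and $j_0$ can be fixed so that $\LL^UDu=\pi_J^Uu$ for every FE form $u$ and every $U$. If $u$ has height $B$, then
\begin{equation}\label{eq:fine}
\|u-\pi_J^Uu\|_V\le CB^{3/2}h_J^{1/2}.
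\end{equation}
\end{proposition}

\begin{proof}
Let $f\subset\partial\Omega$ be a simplex of $\T_j$, let $z$ be one of its vertices, and let $\bar z\in f$. The offsets $y_j(z)-z$ and $y'(z)-z$ have the form $s(X(\bar z)+\omega)$ with $s\in\{Ah_j,2Ah_j\}$ and $|\omega|\le C(h_j+1/A)$. Choose first $A$ and then $j_0$ so large that these offsets lie in $\Gamma(\bar z)$ for $j\ge j_0$.

Every point of $y_j(f)$, or of a simplex of $\mathsf P_jf$, is some $\bar z\in f$ plus a convex combination of such offsets. By \eqref{eq:cone}, it lies outside $\Omega$. For $u$ and $\dd u$, the sums defining $\pi_j^U$ and $H_j^U$ may thus be extended to the boundary simplices without changing them.

By \eqref{eq:whitney} on level $j-1$, we have $\hat\E\int_{y'(f)}u=\int_f\pi_{j-1}^Uu$ for every $k$-simplex $f$ of $\T_j$. Integrate $u$ over \eqref{eq:prism}, apply Stokes' formula, and take $\hat\E$. This gives
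\[
\pi_j^Uu-\pi_{j-1}^Uu=H_j^U\dd u+\dd H_j^Uu.
\]
Summation over $j$ proves the first claim.

Stokes' formula also gives $\dd\pi_J^Uu=\pi_J^U\dd u$, so that $|D\pi_J^Uu|\le CB$. Consider an element of $\T_J$ at distance more than $Ch_J$ from the skeleton of the mesh of $u$. There, $\pi_J^U$ is the canonical interpolant of a translate by $h_JU$. It reproduces constant forms, so $|D(u-\pi_J^Uu)|\le CBh_J$. The other elements have total volume at most $CBh_J$. This proves \eqref{eq:fine}.
\end{proof}

\subsection{Stability}

Let $(\psi_\alpha)$ be the family of all forms
\[
h_j^{k+1-d/2}W_f\quad(f\in\Delta_j^k),\qquad h_j^{k-d/2}\,\dd W_f\quad(f\in\Delta_j^{k-1}),\qquad j_0\le j\le J.
\]
The index is $\alpha=(j,f)$, and $|D\psi_\alpha|\le Ch_j^{-d/2}$. Formula \eqref{eq:lift} is an expansion $\LL^Ug=\sum_\alpha c_\alpha^U(g)\psi_\alpha$.

From now on, $U$ is uniformly distributed. Let $t$ be independent of $U$ and consist of one uniformly distributed point in the standard simplex of each dimension up to $d+1$. Replace every integral in $c_\alpha^U(g)$ by the one-point rule with barycentric coordinates $t$. This defines $c_\alpha^{U,t}(g)$ and $\LL^{U,t}g$, with $\E_t\LL^{U,t}=\LL^U$. Finally let $\LL:=\E_U\LL^U$. The same $U$ and $t$ are used for all $\alpha$, so a circuit has to store only boundedly many random numbers per sample.

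\begin{lemma}\label{lem:bessel}
For each $\alpha=(j,f)$, let $\kappa_\alpha$ be a sum of at most $C$ fields. Suppose that each summand is affine on a convex polytope contained in the $Ch_j$-neighbourhood of $f$, is bounded there by $Ch_j^{-d/2}$ with gradient at most $Ch_j^{-d/2-1}$, and vanishes elsewhere. Suppose also that $\int\kappa_\alpha=0$ whenever $\dist(f,\partial\Omega)>Ch_j$. Then, uniformly in $J$,
\[
\sum_\alpha\langle g,\kappa_\alpha\rangle^2\le C\|g\|^2.
\]
\end{lemma}

This almost orthogonality estimate is proved in Appendix~\ref{app:lift}.

\begin{proposition}\label{prop:stab}
The following hold with constants independent of $J$, for all real $c_\alpha$, all square integrable fields $g$, and all $w\in V_J$.
\begin{enumerate}
\item[(i)] $\|\sum_\alpha c_\alpha\psi_\alpha\|_V^2\le C\sum_\alpha c_\alpha^2$.
\item[(ii)] $\sum_\alpha|\E c_\alpha^U(g)|^2\le C\|g\|^2$, and hence $\|\LL g\|_V\le C\|g\|$.
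\item[(iii)] $\E\|\LL^Ug\|_V^2\le\E\|\LL^{U,t}g\|_V^2\le CJ\|g\|^2$.
\item[(iv)] For a fixed integer $C_1$, $\;C_1^{-1}\|w\|_V^2\le\sum_\alpha\langle Dw,D\psi_\alpha\rangle^2\le C_1\|w\|_V^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The components of $D\psi_\alpha$ which are multiples of $\dd W_f$ have integral zero, so Lemma~\ref{lem:bessel} applies to them. The other components are bounded by $Ch_j^{1-d/2}$. On level $j$, their squared inner products with $g$ sum to at most $Ch_j^2\|g\|^2$. Hence $\sum_\alpha\langle g,D\psi_\alpha\rangle^2\le C\|g\|^2$. This gives the upper bound in (iv) and, by duality, (i).

(ii) Every simplex of integration on level $j$ has vertices $x_i+s_ih_jU$, where $s_i\in\{1,2\}$ and the $x_i$ do not depend on $U$. Its oriented volume is affine in $U$, because $U\wedge U=0$. Thus $c_\alpha^{U,t}(g)$ is a sum of at most $C$ terms
\begin{equation}\label{eq:term}
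h_j^{d/2}\,\beta(U)\cdot g\bigl(x(t)+s(t)h_jU\bigr).
\end{equation}
Here $\beta$ is affine with bounded coefficients, $1\le s(t)\le2$, and $\dist(x(t),f)\le Ch_j$.

For fixed $t$, a change of variables gives $\E_Uc_\alpha^{U,t}(g)=\langle g,\kappa_\alpha\rangle$. The kernel $\kappa_\alpha$ is a sum of affine fields on cubes, with the bounds required in Lemma~\ref{lem:bessel}.

To check the mean value condition, let $g$ be constant and let $\dist(f,\partial\Omega)>Ch_j$. For $C$ large enough, this forces $j>j_0$, and no boundary vertex or boundary parent occurs. The one-point rule is exact, and averaging over $U$ amounts to setting $U=0$. What remains is a signed sum of terms
\[
\hat\E\int_{[\hat z_0,\dots,\hat z_i,z_i,\dots,z_r]}g=\int_{[z_0,\dots,z_i,z_i,\dots,z_r]}g=0.
\]
The first equality holds because the integral is affine in each vertex and the parents are independent. Now apply Lemma~\ref{lem:bessel} for each $t$, followed by Jensen's inequality in $t$.

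(iii) The evaluation point in \eqref{eq:term} lies within $Ch_j$ of $f$ and has density at most $h_j^{-d}$. These neighbourhoods have bounded overlap on each level. So each level contributes at most $C\|g\|^2$ to $\E\sum_\alpha|c_\alpha^{U,t}(g)|^2$, and (i) gives the second inequality. The first is Jensen's.

(iv) By Proposition~\ref{prop:repr},
\[
w=\LL Dw+\E_U(w-\pi_J^Uw).
\]
To expand the last term, use the prism construction with the pair $(y',y_j)$ replaced by $(y_J,\mathrm{id})$. Boundary prisms again avoid $\Omega$, since $0\in\Gamma(\bar z)$. This writes $w-\pi_J^Uw$ as a combination of the $\psi_{(J,f)}$. The coefficient of $\psi_{(J,f)}$ is at most $Ch_J^{d/2}$ times the supremum of $|Dw|$ on the $Ch_J$-neighbourhood of $f$.

An inverse estimate on $\T_J$ and (ii) now give $w=\sum_\alpha c_\alpha\psi_\alpha$ with $\sum_\alpha c_\alpha^2\le C\|w\|_V^2$. The lower bound follows from $\|w\|_V^2=\sum_\alpha c_\alpha\langle Dw,D\psi_\alpha\rangle$ and the Cauchy--Schwarz inequality.
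\end{proof}

\section{NNs competing with all meshes. Approximation rates}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\Omega,k,p,\eta$ as in Section~\ref{sec:notation}. There are a constant $C$ and a randomized algorithm with the following properties. Given $B$, a FE form $u$ of height $B$, and $1\le N\le B$, it runs in time $B^C$. It always returns a NN $\Phi$ with rational weights of $C\ell$ bits, where $\ell=\lceil\log_2B\rceil$, such that
\[
\mathrm R(\Phi)\in V_J\subset V\ \text{ for some }J\le C\ell,\qquad L(\Phi)\le C\ell^C,\qquad M(\Phi)\le CN\ell^C.
\]
If $k=0$, all activations are ReLUs. Otherwise, at most $C$ of them are BiSUs. The error satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $k=0$, $k=d$, or $d=2$, then
\[
\bigl(\E\|u-\mathrm R(\Phi)\|_V^2\bigr)^{1/2}\le(1+\eta)\,e_N(u)+1/B.
\]
\item[(b)] For all $d$ and $k$,
\[
\bigl(\E\|u-\mathrm R(\Phi)\|_V^2\bigr)^{1/2}\le e_N(u)+\eta\,e_N^*(u)+1/B.
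\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e:=e_N(u)$ in the cases listed in (a), and $e:=e_N^*(u)$ otherwise. Since $e_N\le e_N^*$, it suffices to prove the bound $e_N(u)+\eta e+4\delta$.

Choose $J\le C\ell$ so that the right-hand side of \eqref{eq:fine} is at most $\delta$. Let $q$ be the list from Proposition~\ref{prop:list} with $n=N$, with disjoint simplices if $d=2$. In Steps 1 and 2 we use exact real arithmetic, all random choices are independent, and $C$ does not depend on $\eta$.

\textbf{Step 1.} We construct a random $v_0\in V_J$ with
\begin{equation}\label{eq:v0}
\rms{u-v_0}_V\le C(e+\delta).
\end{equation}

\emph{The case $k=0$, or $d=2$ and $k=1$.} Let $v_0:=J^{-1}\sum_{\nu=1}^J\LL^{U_\nu}q$. By Proposition~\ref{prop:repr},
\[
v_0-u=\frac1J\sum_\nu(\pi_J^{U_\nu}u-u)+\frac1J\sum_\nu\LL^{U_\nu}(q-Du).
\]
The first average has norm at most $\delta$. Given $q$, the second has mean $\LL(q-Du)$ and, by Proposition~\ref{prop:stab}(iii), variance at most $C\|q-Du\|^2$. Proposition~\ref{prop:stab}(ii) and \eqref{eq:list} give \eqref{eq:v0}. The point of integrating exactly is that the variance depends on the error $q-Du$, and not on the size of $q$.

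\emph{The case $k=d$.} Here $V_J$ consists of the piecewise constants. On each element of $\T_J$, let $v_0$ be the value of $q$ at the point with barycentric coordinates $t$. Sampling $q-u$ in this way preserves its norm in mean square. Sampling $u$ changes it by at most $C\delta$, by the argument for \eqref{eq:fine}. This gives \eqref{eq:v0}.

\emph{The remaining cases.} Let $N_i:=\lfloor2^{-i}N\rfloor$, and let $I$ be the first index with $N_I=0$. Let $q_i$ be the list for $n=N_i$, with $q_0=q$ and $q_I=0$. Since $N_i+1\ge2^{-i}(N+1)$,
\[
\rms{Du-q_i}^2\le2^ie^2+\delta^2.
\]
With $R_i:=2^iIJ$ define
\[
v_0:=\sum_{i=0}^{I-1}\frac1{R_i}\sum_{\nu=1}^{R_i}\LL^{U_{i\nu},t_{i\nu}}(q_i-q_{i+1}).
\]
Given the lists, $v_0$ has mean $\LL q$, and $\|u-\LL q\|_V\le\delta+C\|Du-q\|$. By Proposition~\ref{prop:stab}(iii),
\[
\rms{v_0-\LL q}_V^2\le\sum_{i<I}\frac{CJ}{R_i}\rms{q_i-q_{i+1}}^2\le C(e^2+\delta^2).
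\]
Again \eqref{eq:v0} follows.

\textbf{Step 2.} We remove the constant in \eqref{eq:v0}. Let $v^*\in V_J$ minimize $\|q-Dv\|$. Then $Dv^*$ is the orthogonal projection of $q$ onto $DV_J$. Since $\dist_V(u,V_J)\le\delta$, both $\|u-v^*\|_V$ and $\|q-Dv^*\|$ are at most $\|Du-q\|+\delta$. Hence
\begin{equation}\label{eq:vstar}
\rms{u-v^*}_V\le e_N(u)+2\delta,\qquad\rms{q-Dv^*}\le e_N(u)+2\delta.
\end{equation}

Put $\mathcal Sg:=\sum_\alpha\langle g,D\psi_\alpha\rangle\psi_\alpha$. Then $\mathcal S(q-Dv^*)=0$. By Proposition~\ref{prop:stab}(iv), the self-adjoint operator $\mathrm{Id}-C_1^{-1}\mathcal SD$ on $V_J$ has norm at most $\vartheta:=1-C_1^{-2}$.

For $\alpha=(j,f)$, approximate $\langle g,D\psi_\alpha\rangle$ by the one-point rule with barycentric coordinates $t$ on each element of $\T_j$. This defines $\mathcal S^t$ with $\E\mathcal S^t=\mathcal S$. As in Proposition~\ref{prop:stab}(iii), $\E\|\mathcal S^tg\|_V^2\le CJ\|g\|^2$. Iterate, with $R$ fresh samples in each step:
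\begin{equation}\label{eq:iter}
v_{n+1}:=v_n+\frac1{C_1R}\sum_{\nu=1}^R\mathcal S^{t_{n\nu}}(q-Dv_n).
\end{equation}
For $a_n:=\rms{v_n-v^*}_V$, conditioning on $q$ and $v_n$ and using \eqref{eq:vstar} gives
\[
a_{n+1}\le\vartheta a_n+\zeta\,(a_n+e+2\delta),\qquad\zeta:=C\sqrt{J/R}.
\]
Choose $R\le CJ/\eta^2$ so that $\zeta\le\eta(1-\vartheta)/8$. Then
\[
a_n\le\Bigl(\frac{1+\vartheta}2\Bigr)^na_0+\frac\eta2(e+\delta).
\]
By \eqref{eq:v0} and \eqref{eq:vstar}, $a_0\le C(e+\delta)$. So there is a number $n_*$, independent of $u$, $N$ and $B$, with $a_{n_*}\le\eta(e+\delta)$. Therefore
\begin{equation}\label{eq:ideal}
\rms{u-v_{n_*}}_V\le e_N(u)+\eta e+3\delta.
\end{equation}

\textbf{Step 3.} We pass to finite precision. Round the samples $U,t$ and the polynomial coefficients of the lists to $b$ binary places. Do the same with every summand in the formulas for the Whitney coefficients of the $v_n$. Denote the results by $\tilde v_n$. They belong to $V_J$ regardless of rounding errors.

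The exact computation of all coefficients of $v_0,\dots,v_{n_*}$ involves at most $B^C$ random points, namely evaluation points and vertices of simplices of integration. Given the lists, each has density at most $B^C$ on a bounded set. The facets of the lists and of $\T_J$ lie in at most $B^C$ hyperplanes. Let $0<\tau<1$. Outside an event of probability $B^C\tau$, all these points have distance at least $\tau$ from all these hyperplanes. The draws in Proposition~\ref{prop:list} can be simulated with fair coins up to total variation distance $\tau$, and we add their failure to this event.

Outside the event, and for $2^{-b}\le B^{-C}\tau$, rounding moves no point across a hyperplane. Each point value and integral of a list is then Lipschitz in the rounded data, with constant $B^C/\tau$. The factor $1/\tau$ accounts for the parameters at which a segment crosses a hyperplane.

The coefficients of $v_{n_*}$ result from these quantities by a bounded number of linear maps. Their dimensions, their entries, and the Lipschitz constants of the entries in the samples are at most $B^C$. Hence $\|v_{n_*}-\tilde v_{n_*}\|_V\le B^C2^{-b}/\tau$ outside the event. On the event, both forms have norm at most $B^C$.

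None of these exponents depends on $\tau$ or $b$. Choosing first $\tau\ge B^{-C'}$ and then $b\le C''\ell$ gives $\rms{v_{n_*}-\tilde v_{n_*}}_V\le\delta$. With \eqref{eq:ideal}, this proves the error bound for $\tilde v_{n_*}$.

\textbf{Step 4.} We bound the size $S_n$ of a circuit which maps the code of $f\in\Delta_J^k$ to $\int_f\tilde v_n$. The lists and samples are wired into the circuit. At most $CJ$ indices $\alpha$ have $\int_f\psi_\alpha\ne0$. These indices and integrals are computed from the code of $f$ with $C\ell^C$ gates.

In the first case of Step 1, each $c_\alpha^U(q)$ needs boundedly many integrals over simplices of dimensions $k$ and $k+1$. All are covered by Lemma~\ref{lem:int}, so $S_0\le CN\ell^C$. For $k=d$, one evaluation of $q$ suffices. In the remaining cases only point values occur, and
\[
S_0\le C\ell^C\sum_{i<I}R_iN_i\le CN\ell^C.
\]

By \eqref{eq:iter}, one coefficient of $\tilde v_{n+1}$ needs one coefficient of $\tilde v_n$ and at most $CJR$ point values of $q$ and $D\tilde v_n$. A point value of $D\tilde v_n$ needs boundedly many coefficients of $\tilde v_n$. Thus
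\[
S_{n+1}\le CJR\,(S_n+CN\ell^C).
\]
These evaluations run in parallel, so the depth increases by at most $C\ell^C$. Since $n_*$ is a constant, $S_{n_*}\le CN\ell^C$, and the depth is at most $C\ell^C$.

Proposition~\ref{prop:net} now gives $\Phi$ with $\mathrm R(\Phi)=\tilde v_{n_*}$. The algorithm computes at most $C\ell$ lists, draws the samples, and writes down this network. That takes time $B^C$.
\end{proof}

\begin{remark}
The error of an output can be computed exactly in time $B^C$. By Markov's inequality, the best of $B$ independent runs exceeds $1+\eta$ times the stated bound with probability at most $(1+\eta)^{-B}$.
\end{remark}

\begin{remark}
For weights of $O(\log B)$ bits, the size in case (a) is optimal up to logarithmic factors. Take the finest $\T_j$ with at most $N$ elements, for large $N$. At least $2^{cN}$ forms in $V_j$ have coefficients in $\{0,1\}$, for some $c>0$. They satisfy $e_N=0$, have height $N^C$, and have mutual distances at least $N^{-C}$. If $B$ is a sufficiently large fixed power of $N$, they require distinct realizations. Networks of size $M$ with such weights have at most $2^{CM\log(MN)}$ realizations. So size at least a constant times $N/\log N$ is needed for some of them.
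\end{remark}

\begin{corollary}\label{cor:pde}
Let $u\in V$. Assume that, for some $c>0$ and all $0<\varepsilon<1/2$, one can compute in time $\varepsilon^{-c}$ a FE form $u_\varepsilon$ of height at most $\varepsilon^{-c}$ with $\|u-u_\varepsilon\|_V\le\varepsilon$.

Then a randomized algorithm computes, in time polynomial in $N/\varepsilon$, a conforming NN of size $O(N\log^C(N/\varepsilon))$ which satisfies the bounds of Theorem~\ref{thm:main} for $u$, with $4\varepsilon$ in place of $1/B$.

In particular, suppose that $e_n(u)=O(n^{-s})$, where $s>0$ is arbitrary in the cases (a), and $0<s\le1/2$ otherwise. Then root mean square error $O(N^{-s})$ is reached with size $O(N\log^CN)$ in time polynomial in $N$.
\end{corollary}

\begin{proof}
Apply the theorem to $u_\varepsilon$ with $B=\lceil\max\{N,\varepsilon^{-c},\varepsilon^{-1}\}\rceil$, and use that $e_N$ and $e_N^*$ are $1$-Lipschitz on $V$. For $s\le1/2$, the bound $e_n(u)\le K(n+1)^{-s}$ implies $e_N^*(u)\le K(N+1)^{-s}$. Take $\varepsilon$ of order $N^{-s}$.
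\end{proof}

The assumption holds, for example, for well-posed diffusion and time-harmonic Maxwell problems with rational piecewise polynomial data on a fixed rational mesh, provided that the Galerkin solutions in $V_j$ converge at some known algebraic rate. One solves the linear system and rounds its solution. The rate of uniform refinement affects the running time and the constants. It does not affect the rate achieved by the network.

\section{Extensions and conclusions}\label{sec:concl}

\subsection{Nonconforming elements and other element shapes}

The benchmark $e_N$ imposes no continuity between elements. It therefore also bounds from below the broken graph norm error of Crouzeix--Raviart and discontinuous Galerkin approximations of degree at most $p$. Meshes of convex polytopes with a bounded number of vertices per element are covered after subdivision, at the cost of a constant factor in $N$.

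\subsection{Compatibility and domains of general topology}

No assumption on the Betti numbers of $\Omega$ was used. The realizations belong to the lowest order discrete de Rham complex on $\T_J$, and they satisfy the boundary conditions exactly. For $k<d$, each coefficient of $\dd\mathrm R(\Phi)$ is a signed sum of at most $k+2$ coefficients of $\mathrm R(\Phi)$. By Proposition~\ref{prop:net}, $\dd\mathrm R(\Phi)$ is again a conforming NN of size $CN\ell^C$.

\subsection{Conclusions}

For the spaces and rates of Theorem~\ref{thm:main}, the approximation power that networks inherit from arbitrary meshes is available in polynomial time. This is a result about complexity. The algorithm starts from an accurate solution, its running time is a polynomial of high degree, and the power of the logarithm depends on $\eta$. It does not produce a mesh with about $N$ elements, and it says nothing about training by gradient descent.

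We have not proved bound (a) for $d\ge3$ and $0<k<d$, and in these cases rates above $1/2$ remain open. The proof of (a) would go through if lists satisfying \eqref{eq:list} could be integrated over simplices of dimensions $k$ and $k+1$ by circuits of nearly linear size and polylogarithmic depth.

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:nn}}\label{app:net}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
\textbf{Step 1.} By \cite[Theorem 4.3]{LODSZ}, every hat function of a regular simplicial partition is realized exactly on the domain by a ReLU NN. For the rational mesh $\T_0$, that construction can be carried out with rational weights. So $y:=2^J\xi(x)$ is realized with size $C$.

The Kuhn hat function at $\nu\in\Z^{n_0}$ is
\[
\rho\bigl(1-\max_i\rho(y_i-\nu_i)-\max_i\rho(\nu_i-y_i)\bigr).
\]
Colour $\nu$ by its residue $\chi\in\{0,1,2,3\}^{n_0}$ modulo $4$. On $[-3,2^J+1]$, the sawtooth $s(t):=\dist(t,4\Z)$ is a ReLU NN of size and depth $CJ$, by repeated folding. Put
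\[
s_\pm(t):=\tfrac12\bigl(s(t)\pm(s(t+1)-1)\bigr),\qquad
\Theta_\chi:=\rho\bigl(1-\max_is_+(y_i-\chi_i)-\max_is_-(y_i-\chi_i)\bigr).
\]
If $|t-4\mu|\le1$ with $\mu\in\Z$, then $s_\pm(t)=\rho(\pm(t-4\mu))$. For all other $t$, we have $s_+(t)+s_-(t)>1$. Hence $\Theta_\chi$ is the sum of the hat functions of colour $\chi$. At most one of these is positive at any point, so $0\le\Theta_\chi\le1$.

\textbf{Step 2.} Suppose that $\Theta_\chi(x)>0$. The active vertex has code $4\mu+\chi$, and $w:=y_i-\chi_i+2$ lies in $[4\mu_i+1,4\mu_i+3]$. For $a=J,\dots,0$, the recursion
\[
\beta_a:=\min\{1,\rho(w-2^{a+2})\},\qquad w\leftarrow w-2^{a+2}\beta_a
\]
returns the binary digits of $\mu_i$ exactly. Where $\Theta_\chi(x)=0$, its outputs still lie in $[0,1]$.

We realize Boolean gates by $\min$, $\max$ and $t\mapsto1-t$. These are ReLU NNs which preserve $[0,1]$.

\textbf{Step 3.} Let $k=0$. Extend the circuit by the value zero at boundary vertices. For each colour, feed the extracted digits into a copy of the circuit. Let $\beta_{\chi,a}$ be its output digits, with signed place values $\omega_a$. Then
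\begin{equation}\label{eq:assemble}
v=\sum_\chi\sum_a\omega_a\min\{\Theta_\chi,\beta_{\chi,a}\}.
\end{equation}
Indeed, if $\Theta_\chi(x)>0$, the digits are correct and the minimum equals the product. If $\Theta_\chi(x)=0$, the minimum vanishes.

Let $k\ge1$, and let $x$ be interior to an element $K$ of $\T_J$. The vertices of $K$ have distinct colours, which are marked by the $4^{n_0}$ neurons $\sigma(\Theta_\chi)$. Taking the minimum of each extracted digit and its marker gives Boolean data which determine $K$.

From these data, a circuit of size $C(S+\ell^C)$ computes the values of the affine form $v|_K$ at the vertices of $K$. The forms $h_J\dd\theta_{J,z}$ take finitely many rational values, independent of $J$. So the components of these vertex values are integer multiples of $2^{-b}/C_2$, for a fixed integer $C_2$, and have $C\ell$ digits. The nonzero $\Theta_\chi(x)$ are the barycentric coordinates of $x$. Formula \eqref{eq:assemble} therefore applies componentwise.

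Finally, insert identity layers, using $t=\rho(t)-\rho(-t)$, to remove skip connections. This multiplies the size by at most a constant times the depth.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lists}}\label{app:lists}

\begin{proof}[Proof of Proposition~\ref{prop:list}, disjoint simplices for $d=2$]
We use dynamic programming over trapezoids, in the spirit of \cite{AS}. Keep $g$ and $\gamma$ from the proof of the proposition. Fix a square $Q=(-2^a,2^a)^2\supset\overline\Omega$.

A \emph{grid line} is a nonvertical line through two points of $\gamma\Z^2\cap\overline Q$. A \emph{cell} is an open region in $Q$ over a dyadic subinterval $I$ of the base, with $|I|\ge\gamma$, between two grid lines which do not cross over $I$. A cell may be split by halving $I$, or along a grid line which runs between its top and bottom over all of $I$.

The cost of a cell $K$ is $\|g-\Pi_Kg\|_{L^2(K)}^2$ if $K\subset\Omega$, and $\|g\|_{L^2(K)}^2$ otherwise. There are at most $B^C$ cells. Dynamic programming over pairs (cell, number of pieces) finds, in time $B^C$, the cheapest partition of $Q$ into at most $Cn\ell$ cells obtainable by successive splits.

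It remains to bound its cost. The cost is at most $\|g\|^2$, as the trivial partition shows. Given a partition of $\Omega$ into at most $n$ triangles, take the disjoint grid triangles $T'$ from Step 1. Their at most $3n$ edges do not cross. Starting with $Q$, cut each current cell along all edges which meet it and span its interval. Then halve each resulting piece which still meets an edge, and repeat.

A piece is halved only if it meets an edge with an endpoint whose abscissa is interior to $I$. Over a given $I$, an edge meets at most one piece. So at most $6n$ pieces are halved for each interval length. An edge cuts a child only if it met the parent without spanning it, which happens at most four times for each length. The process stops at length $\gamma$, so it produces at most $Cn\ell$ cells.

Each final cell lies in one $T'$ or meets none of them. The total cost is therefore at most
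\[
\sum_{T'}\|g-\Pi_{T'}g\|_{L^2(T')}^2+CB^2n\gamma.
\]
For suitable $\gamma\ge B^{-C}$, the optimal cost is thus at most $e_n(u)^2+\delta^2$.

Split each optimal cell $K\subset\Omega$ into at most two triangles, and attach $\Pi_Kg$ to them. The vertices have $C\ell$ bits. Hence $K$ contains a disc of radius $B^{-C}$, which bounds the coefficients.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lift}}\label{app:lift}

\begin{proof}[Proof of \eqref{eq:cone}]
The graph property gives a finite open cover $(O_i)$ of $\partial\Omega$, vectors $X_i$, and $c_0>0$ with the following property. If $x\in O_i\setminus\Omega$ and $|\omega|\le2c_0$, then $x+s(X_i+\omega)\notin\Omega$ for all $s\ge0$ below a fixed threshold.

Take a continuous partition of unity $(\varphi_i)$ on $\partial\Omega$ with compact supports in the $O_i$, and put $\tilde X:=\sum_i\varphi_iX_i$. The point $z+s(\tilde X(z)+\omega)$ is reached from $z$ by the successive steps $s\varphi_i(z)(X_i+\omega)$. For uniformly small $s$, each nonzero step starts in $O_i\setminus\Omega$ and hence ends outside $\Omega$. Now approximate $\tilde X$ on $\partial\Omega$ within $c_0$ by a rational polynomial field $X$.
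\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Let $\mathsf A_i$ denote averaging over the dyadic cubes of side $h_i$. Put $g^{(0)}:=\mathsf A_0g$ and $g^{(i)}:=(\mathsf A_i-\mathsf A_{i-1})g$ for $i\ge1$, so that $\|g\|^2=\sum_i\|g^{(i)}\|^2$. We claim that
\begin{equation}\label{eq:ao}
\sum_{\alpha\text{ on level }j}\langle g^{(i)},\kappa_\alpha\rangle^2\le C2^{-|i-j|}\|g^{(i)}\|^2.
\end{equation}

Let $i>j$. We may replace $\kappa_\alpha$ by $\kappa_\alpha-\mathsf A_{i-1}\kappa_\alpha$. The cubes of side $h_{i-1}$ which meet the boundary of one of the polytopes of $\kappa_\alpha$ have total volume at most $Ch_j^{d-1}h_i$. On all other cubes the gradient bound applies. Hence $\|\kappa_\alpha-\mathsf A_{i-1}\kappa_\alpha\|^2\le Ch_i/h_j$. The supports of these differences have bounded overlap, which gives \eqref{eq:ao}.

Let $i\le j$. Let $Z$ be the $Ch_j$-neighbourhood of the union of $\partial\Omega$ and the faces of the dyadic cubes of side $h_i$. If $\kappa_\alpha$ is not supported in $Z$, then it has integral zero and $g^{(i)}$ is constant on its support. So the left-hand side of \eqref{eq:ao} is at most $C\|g^{(i)}\|_{L^2(Z)}^2$. The set $Z$ fills at most a fraction $Ch_j/h_i$ of each cube, and $g^{(i)}$ is constant on each cube. This again gives \eqref{eq:ao}.

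The triangle inequality in $i$ and Young's inequality for sequences complete the proof.
\end{proof}

\end{document}
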